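# Speed Limits and a Parity Effect for Hybrid Descent Methods in Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid steepest descent method of Gerard, De Schutter and Verhaegen handles constraints by switching between gradients, with no projection and no additional state. This paper studies how much other directions can gain in continuous time. Each direction is computed from one function only. Where that function is affine, the direction is independent of the position and no longer than the gradient. The problems are smooth, convex and nondegenerate, with $n\ge3$ variables and $1\le m<n$ constraints active at the optimum. The lower bounds concern laws that preserve feasibility and whose stationary points are the optimal points.

Time-invariant directions cannot improve the worst-case rate $1/t$, except possibly when $m$ is odd and $n=m+1$. Time-varying directions can, and the gain depends on the parity of $m$. Multiplying the vector field by a fixed schedule of matrices of norm at most one gives exponential convergence for odd $m$, without strong convexity, and the rate $1/t^2$ for even $m$. For even $m$ this rate is optimal. The schedule and the constants depend on $n$, $m$ and a nondegeneracy parameter.

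*Key words:* Convex optimization, Hybrid systems, Sliding modes, Lower bounds, Acceleration.

## 1 Introduction

An optimizer inside a controller is simplest when its only state is the vector of decision variables. The hybrid steepest descent method [6] is of this kind. It follows the negative gradient of the cost at feasible points, and the negative gradients of the violated constraints elsewhere. On the boundary the two motions combine into a sliding mode. Near an optimum they almost cancel, so the state advances slowly although each mode moves fast. The question of whether other directions would converge faster is left open in [6].

Three lines of work bear on this question:

- **Switching methods.** Switching between cost and constraint gradients goes back to Polyak [10], and sliding modes were used for optimization in [8]. For smooth convex problems, Upadhyay, Moon and Hashemi [12] prove an $O(\varepsilon^{-2})$ iteration bound for the switching gradient method. They argue from its continuous-time limit that smoothness does not improve this order.
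- **Momentum.** Second-order systems reach the rate $1/t^2$ [11], and accelerated versions exist for nonlinear constraints [9]. They carry a velocity as an additional state, and in [9] that velocity is restricted by the linearized constraints.
- **Skew-symmetric perturbations.** These accelerate diffusions [7], and have been applied to gradient flows [5] and to constrained sampling [2]. The idea of adding a skew-symmetric term is taken from this work.

This paper keeps the architecture of [6] and leaves the directions free. For the sound laws and the nondegenerate problems defined in Section 2, the best worst-case cost error at time $t$ is as follows.

| | $m$ odd | $m$ even |
|---|---|---|
| time-invariant laws | $\Theta(1/t)$, if $n\ge m+2$ | $\Theta(1/t)$ |
| time-varying laws | $O(e^{-t/C})$ | $\Theta(1/t^2)$ |

For one linear constraint, a linear cost and $n\ge3$, the worst-case sliding rate of [6] is optimal among time-invariant laws including its constant. We are not aware of earlier lower bounds that allow arbitrary directions in this architecture, or of an earlier observation of the parity effect.

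Section 2 specifies the laws and the problems. The bounds are proved in Section 3. Sampling is discussed in Section 4, and Section 5 gives an explicit example in which the gain survives it.

## 2 Problem formulation

The problem is

$$\min_x\ q(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,l, \tag{1}$$

with convex differentiable functions on $\mathbb R^n$. Unless stated otherwise, $n\ge3$. The optimal value is $q^*$, and $\Delta=q(x)-q^*$ is the gap. Norms are Euclidean for vectors and spectral for matrices, and $P_E$ is the orthogonal projector onto a subspace $E$. A matrix $M$, symmetric or not, is called positive definite if $y^TMy>0$ for all $y\ne0$.

With $L(x)=\{i:g_i(x)\ge0\}$, the method of [6] is

$$\dot x=f(x)=\begin{cases}-\nabla q(x)&\text{if $x$ is feasible,}\\-\sum_{i\in L(x)}\nabla g_i(x)&\text{otherwise.}\end{cases} \tag{2}$$

Solutions are understood in the sense of Filippov [4]. At almost every time, the velocity lies in the convex hull of the limit values of the field near $x$, null sets being ignored. A point is stationary if this hull contains $0$.

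**Definition** A *hybrid descent law* is a system

$$\dot x=\begin{cases}D[q](x,t)&\text{if $x$ is feasible,}\\ \sum_{i\in L(x)}R[g_i](x,t)&\text{otherwise,}\end{cases} \tag{3}$$

where $D$ and $R$ assign a locally bounded Borel vector field to each differentiable convex function. If $\phi$ is affine near $x$ with unit gradient $a$, it is required that $D[\phi](x,t)=d(a,t)$ and $R[\phi](x,t)=r(a,t)$, for fixed Borel maps satisfying

$$a^Td(a,t)<0,\quad a^Tr(a,t)<0,\quad \|d(a,t)\|\le1,\quad\|r(a,t)\|\le1. \tag{4}$$

The law is *time-invariant* if $D$ and $R$ do not depend on $t$.

After scaling, this covers preconditioned gradients, steepest descent in any norm, and regularized Newton directions. A bound on the length is necessary, since otherwise a large gain would produce any rate.

**Definition** A law is *sound* if

- no solution leaves the feasible set;
- with time frozen at any value, the origin is stationary for $\min\{c^Tx: a_i^Tx\le0\}$ if and only if it is optimal. This is required for every unit vector $c$ and every choice of one or two linearly independent unit normals $a_i$.

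These are the second requirement in [6, Section 2] and a special case of the conclusion of [6, Theorem 2].

Fix $1\le m<n$ and $0<\kappa\le1/(4m)$. For a feasible initial point $x_0$, let $S$ be the set of feasible $x$ with $q(x)\le q(x_0)$. Call $x\in S$ *slow* if some convex combination of $\nabla q(x)$ and the gradients of the constraints active at $x$ has norm less than $\kappa$. The class $\mathcal P=\mathcal P(n,m,\kappa)$ consists of the problems and initial points that satisfy two assumptions.

**Assumption 1** On $S$, all gradients have norm at most 1 and are 1-Lipschitz. Every point of $S$ is within distance 1 of an optimal point.

**Assumption 2** At every slow point the active constraints are exactly $1,\dots,m$. The singular values of $A=[\nabla g_1\ \cdots\ \nabla g_m]$ are at least $\kappa$, and $\nabla q=p-A\lambda$ with $A^Tp=0$ and $\lambda\ge0$.

Assumption 1 fixes the units and implies $\Delta\le1$ on $S$. By continuity, Assumption 2 holds for some $\kappa$ when $x_0$ is close to a unique optimum that has $m$ active constraints, independent constraint gradients and positive multipliers. Neither strong convexity nor an error bound is assumed.

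The objective is to find the smallest gap that a law can guarantee at time $t$, for all problems in $\mathcal P$ and all solutions.

## 3 Sliding speed of hybrid descent laws

### 3.1 Time-invariant directions and one constraint

The simplest sliding motion occurs for

$$\min_x\ c^Tx\quad\text{subject to}\quad a^Tx\le0,\qquad \|a\|=\|c\|=1,\quad -c^Ta=\cos\theta, \tag{5}$$

with $0<\theta<\pi/2$ and $x_0=0$. Moving down the boundary at unit speed would decrease the cost at the rate $\sin\theta$. The first theorem shows that a time-invariant law can only guarantee about $\theta^2/2$. It needs neither soundness nor continuity.

**Theorem 1** *On every problem (5), the law (2) gives $-\dot q=1-\cos\theta$. If $n\ge3$, then for every time-invariant law, every $\theta$ and every $\varepsilon>0$, there is a problem (5) on which the solution slides on the boundary with $-\dot q\le1-\cos\theta+\varepsilon$.*

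**Proof** Put $b=-c$, $v=d(c)$, $w=-r(a)$, and

$$\alpha=b^Tv,\qquad\beta=a^Tw,\qquad X=a^Tv/\alpha,\qquad Y=b^Tw/\beta .$$

By (4), $\alpha,\beta\in(0,1]$. If $X>0$, both modes point toward the boundary. The solution then slides with velocity $(\beta v-\alpha Xw)/(\beta+\alpha X)$, so

$$-\dot q=\frac{1-XY}{1/\alpha+X/\beta}. \tag{6}$$

For (2) we have $\alpha=\beta=1$ and $X=Y=\cos\theta$, which gives the first claim.

We may assume $\chi=\cos\theta-\varepsilon>0$. Draw $(a,b)$ uniformly among the pairs of unit vectors at angle $\theta$. Given $b$, we have $a=b\cos\theta+z\sin\theta$ with $z$ uniform on the unit sphere of $b^\perp$, and

$$X=\cos\theta+(z^Tv/\alpha)\sin\theta .$$

This sphere has dimension at least one. The event $X>\chi$ contains a neighborhood of a closed hemisphere, so its probability exceeds $1/2$. Conditioning on $a$ gives the same conclusion for $Y>\chi$. Some pair therefore satisfies both inequalities. For that pair, (6) is at most $(1-\chi^2)/(1+\chi)=1-\chi$. ∎

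The condition $n\ge3$ is necessary. In the plane, rotate both negative gradients through $\pi/2-\theta/2$. Then $\alpha=\beta=\sin(\theta/2)$, and either $X=-1$, or $Y=-1$ and $X>0$. In the first case the state enters the interior, and in the second (6) applies. In both cases $-\dot q=\sin(\theta/2)$. The next subsection recovers such a gain in higher dimensions by varying the rotation over time.

### 3.2 Acceleration by a time-varying matrix

Consider

$$\dot x=M(t)f(x), \tag{7}$$

where $M(t)$ is piecewise constant and positive definite, with $\|M(t)\|\le1$. This is a hybrid descent law. At almost every time a solution satisfies

$$\dot x=-M\xi,\qquad \xi=\gamma_0\nabla q+\sum_{i\in L(x)}\gamma_i\nabla g_i,$$

with weights in $[0,1]$ whose sum is at least 1. At infeasible points, $\gamma_0=0$ and $\gamma_i=1$ whenever $g_i>0$.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. We may thus assume $\nabla g_i^T\dot x=0$ whenever $g_i=0$. For the violation $\Pi=\sum_i\max(g_i,0)$ this gives

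$$\dot\Pi=-\xi^TM\xi\ \text{ at infeasible points},\qquad \dot q\le-\xi^TM\xi\ \text{ at feasible points}. \tag{8}$$

The second relation follows from $\gamma_0\dot q=\xi^T\dot x=-\xi^TM\xi$; if $\gamma_0=0$, this identity forces $\xi=\dot x=0$. Hence the feasible set and $S$ are invariant.

The law (7) is sound. Indeed, $M$ is invertible, so in the second soundness condition the origin is stationary exactly when $-c$ is a nonnegative combination of the normals.

**Definition** A *frame* is an $n\times(m+1)$ matrix $F=[U\ u]$ with orthonormal columns, the last of which is $u$. The *mobility* of a positive definite matrix $M$ on $F$ is

$$\mu(M,F)=\frac{\det(F^TMF)}{\det(U^TMU)}>0 .$$

Let $x$ be slow, and let $x^*$ be an optimal point within distance 1. Convexity gives $A^T(x-x^*)\ge0$, and therefore

$$\Delta\le(p-A\lambda)^T(x-x^*)\le\|p\|. \tag{9}$$

If $\Delta>0$, associate with $x$ the frame $F(x)$ given by $U=A(A^TA)^{-1/2}$ and $u=-p/\|p\|$.

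**Lemma 1** *Let $k_0=\kappa/(3\sqrt m)$, and consider a solution of (7) for a problem in $\mathcal P$. At almost every time with $\Delta>0$, either $\|\xi\|\ge k_0$, or $x$ is slow and $-\dot q\ge k_0\Delta^2\mu(M,F(x))$.*

**Proof** Suppose $\|\xi\|<k_0$. The weights sum to at least 1, so $x$ is slow. By Assumption 2,

$$3k_0(1-\gamma_0)\le\Big\|\sum_{i=1}^m\gamma_i\nabla g_i\Big\|\le k_0+\gamma_0 .$$

Since $3k_0\le1$, this gives $\gamma_0\ge k_0$.

Write $\xi=Fy$. The last entry of $y$ is $-\gamma_0\|p\|$. Since $U^T\dot x=0$, the vector $F^TMFy$ vanishes except for its last entry, which is $-u^T\dot x$. Cramer's rule yields $u^T\dot x=\gamma_0\|p\|\mu$. Thus $-\dot q=-p^T\dot x=\gamma_0\|p\|^2\mu$, and (9) completes the proof. ∎

Fast sliding therefore results when $M$ is almost singular on the $m$ constraint normals, but not on the space of dimension $m+1$ that also contains the cost gradient. This is where parity enters.

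Let $e_1,\dots,e_n$ be the standard basis, and put

$$J=\sum_{j=1}^{\lfloor(m+1)/2\rfloor}\big(e_{2j-1}e_{2j}^T-e_{2j}e_{2j-1}^T\big).$$

For odd $m$, set $B=J$ and $\nu=0$. For even $m$, set $B=J+e_{m+1}e_{m+1}^T$ and $\nu=1/2$. In both cases $\|B\|=1$ and $y^TBy\ge0$ for all $y$.

**Lemma 2** *There is $k_1>0$, depending on $n$ and $m$, with the following property. For every small enough $\eta>0$ there is a set $\mathcal G_\eta$ of frames, of uniform probability at least $k_1\eta^\nu$, such that $\mu(\eta I+B,F)\ge k_1/\eta$ for every frame $F$ within distance $2\sqrt\eta$ of $\mathcal G_\eta$.*

**Proof** The frame $F_0=[e_2\ \cdots\ e_{m+1}\ e_1]$ satisfies $\det(F_0^TBF_0)=1$. Choose $\rho_0>0$ such that the numerator of $\mu(\eta I+B,F)$ is at least $1/2$ for $\|F-F_0\|\le2\rho_0$ and all small $\eta$. Assume also $2\sqrt\eta\le\rho_0$. The denominator is $\det(U^TBU)+O(\eta)$, uniformly in $F$.

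If $m$ is odd, $U^TBU$ is skew-symmetric of odd order, so its determinant is zero. Take for $\mathcal G_\eta$ the ball of radius $\rho_0$ around $F_0$.

If $m$ is even, put $\Omega=U^TJU$ and $y=U^Te_{m+1}$. The adjugate of a skew-symmetric matrix of even order is skew-symmetric. Hence

$$\det(U^TBU)=\det\Omega+y^T\operatorname{adj}(\Omega)\,y=\det\Omega=\psi(F)^2,$$

where $\psi(F)$ is the Pfaffian of $\Omega$, a polynomial in $F$. Rotating the last two columns of $F_0$ through an angle $\varphi$ in their plane gives $\psi=\pm\sin\varphi$. So $\psi$ vanishes at $F_0$ and has a nonzero differential there on the manifold of frames. Using $\psi$ as a local coordinate shows that

$$\mathcal G_\eta=\{F:\|F-F_0\|\le\rho_0,\ |\psi(F)|\le\sqrt\eta\}$$

has probability at least a constant times $\sqrt\eta$. Within distance $2\sqrt\eta$ of this set, $\psi^2=O(\eta)$.

In both cases the denominator is $O(\eta)$ on the required frames. ∎

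**Theorem 2** *There are a constant $C$ and a piecewise constant positive definite $M(t)$ with $\|M(t)\|\le1$, both depending only on $n,m,\kappa$, with the following properties.*

1. *On $\mathcal P$, every solution of (2) satisfies $\Delta(t)\le C/t$.*
2. *On $\mathcal P$, every solution of (7) satisfies $\Delta(t)\le Ce^{-t/C}$ if $m$ is odd, and $\Delta(t)\le C/t^2$ if $m$ is even.*
3. *Let (1) have a bounded feasible set and a strictly feasible point, whether or not it belongs to $\mathcal P$. Then every solution of (7) becomes feasible in finite time and stays feasible. From then on its cost decreases strictly while $\Delta>0$, and tends to $q^*$.*

**Proof** For $M=I$ the mobility is 1. Lemma 1, (8) and $\Delta\le1$ give $\dot\Delta\le-k_0^2\Delta^2$. This proves the first claim.

*One cycle.* For small $\eta$, partition the orthogonal group $O(n)$ into finitely many Borel cells of diameter at most $\sqrt\eta$, and choose $Q_j$ in cell $j$. An $\eta$-cycle lasts $\eta^3$. During its first half, $M=I$. Its second half is divided into slots proportional to the Haar measures of the cells. In slot $j$,

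$$M=\tfrac12\,Q_j^T(\eta I+B)Q_j .$$

All these matrices satisfy $\|M\|\le1$ and $y^TMy\ge\eta\|y\|^2/2$.

Suppose that $\Delta\ge\eta$ at the end of a cycle, and hence throughout it. From (8),

$$\eta\|\xi\|^2/2\le-\dot q\le\|\dot x\|\le\|\xi\| .$$

Thus $\|\dot x\|\le2/\eta$, and the state moves by at most $2\eta^2$ during the cycle. At slow points, $U$ and $p=(I-UU^T)\nabla q$ are Lipschitz functions of the gradients, with constants depending only on $n,m,\kappa$. Also $\|p\|\ge\eta$ by (9). The frames of any two slow points of the cycle therefore differ by $O(\eta)$, which is at most $\sqrt\eta$ for small $\eta$.

If the cycle contains a slow point, fix one, with frame $F$. Call a slot *good* if its cell contains some $Q$ with $QF\in\mathcal G_\eta$. If the cycle contains no slow point, call every slot good. Since $QF$ is uniform when $Q$ is Haar distributed, the good slots last at least $k_1\eta^{3+\nu}/2$ in total.

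At a slow point $x$ in a good slot, $Q_jF(x)$ is within $2\sqrt\eta$ of $\mathcal G_\eta$. Consequently

$$\mu(M,F(x))=\tfrac12\,\mu(\eta I+B,Q_jF(x))\ge k_1/(2\eta).$$

By (8) and Lemma 1, almost everywhere in a good slot

$$-\dot q\ge\tfrac12\min(k_0^2,k_0k_1)\,\eta .$$

The cost does not increase at other times. The cycle therefore reduces the gap by at least $k_2\eta^{4+\nu}$, where $k_2>0$ depends only on $n,m,\kappa$.

*The schedule.* Let the preceding argument be valid for all $\eta\le\eta_0$. First use $M=I$ for the time $1/(k_0^2\eta_0)$, after which $\Delta\le\eta_0$. In stage $i=1,2,\dots$, put $\eta=2^{-i}\eta_0$ and run $\lceil\eta^{-3-\nu}/k_2\rceil$ cycles. This takes the gap from at most $2\eta$ to at most $\eta$, in a time of order $\eta^{-\nu}$. Stage $i$ thus ends at time $O(i)$ for odd $m$, and at time $O(2^{i/2})$ for even $m$. Monotonicity of the gap gives the second claim.

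*Other problems.* If the feasible set is bounded, so are all sublevel sets of the convex function $\Pi$. By (8), every solution is then bounded. For a strictly feasible $z$, convexity gives

$$\xi^T(x-z)\ge\gamma_0\,(q(x)-q(z))+\sum_{i\in L(x)}\gamma_i\,|g_i(z)| .$$

Given $\varepsilon>0$, choose such a $z$ with $q(z)\le q^*+\varepsilon/2$. Then $\|\xi\|$ is bounded away from zero while $x$ is infeasible, and also while $x$ is feasible with $\Delta\ge\varepsilon$. Since $M$ is always positive definite and equals $I$ on a set of infinite measure, (8) gives the third claim. ∎

### 3.3 Structure of sound laws

A lower bound has to cover nonlinear maps $d$ and $r$. It is known that a scaled gradient can conflict with a projection taken in another metric [1]. For sliding modes the restriction is stronger: soundness forces both directions to come from a single linear map.

We use the fundamental theorem of projective geometry in its form without surjectivity [3]. Since the identity is the only field endomorphism of $\mathbb R$, it reads as follows. *An injective map of the projective space of $\mathbb R^n$ into itself, which sends collinear points to collinear points and whose image is not contained in a line, is induced by an invertible matrix.*

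**Theorem 3** *Let $n\ge3$ and let the law be sound. For each $t$ there is a positive definite matrix $M$ such that $d(a,t)$ and $r(a,t)$ are positive multiples of $-Ma$ for every unit vector $a$.*

**Proof** Write $v(b)=d(-b,t)$ and $w(a)=-r(a,t)$, and use the cost $-b^Tx$. The vectors $w(a)$ span $\mathbb R^n$, since a unit vector $a$ orthogonal to all of them would violate $a^Tw(a)>0$.

With one constraint, the Filippov set at the origin is the segment from $v(b)$ to $-w(a)$. The origin is optimal exactly when $b=a$. Hence $v(a)$ is a positive multiple of $w(a)$, and distinct unit vectors $a$ give distinct rays $\mathbb R_+w(a)$.

With independent normals $a_1,a_2$, the Filippov set is the convex hull of

$$v(b),\quad-w(a_1),\quad-w(a_2),\quad-w(a_1)-w(a_2).$$

If $w(a_1)$ and $w(a_2)$ pointed in opposite directions, the origin would be stationary for every cost. So they are independent. If $b$ lies on the short arc from $a_1$ to $a_2$, the origin is optimal and thus stationary. It follows that $w(b)$ lies in the plane spanned by $w(a_1)$ and $w(a_2)$. Covering a great circle by overlapping short arcs shows that $w$ maps the whole circle into one plane.

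In particular, $w(-a)\in\operatorname{span}\{w(a),w(a')\}$ for all $a'\ne\pm a$. If $w(a)$ and $w(-a)$ were independent, their plane would contain every $w(a')$, which is impossible for $n\ge3$. Hence $w$ induces a map of projective space, and this map has the three properties quoted above.

So $w(a)$ is a nonzero multiple of $Ma$ for an invertible $M$. By (4), $a^TMa$ never vanishes on the unit sphere, and thus has constant sign. Replace $M$ by $-M$ if necessary. Then $M$ is positive definite and all the multiples are positive. ∎

### 3.4 Lower bounds

**Theorem 4** *Let $n\ge3$ and $T\ge1$, and let a sound law be given. In each case below there is a problem in $\mathcal P$, with at most $m+1$ affine constraints, on which every solution on $[0,T]$ satisfies the stated bound.*

1. *If the law is time-invariant, and $m$ is even or $n\ge m+2$, then $\Delta(T)\ge1/(512\,mT)$. For $m=1$, soundness is not needed.*
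2. *If $m$ is even, then $\Delta(T)\ge k_3/T^2$, whatever the time dependence of the law. Here $k_3>0$ depends only on $m$.*

**Proof** The state will be confined to a narrow channel with a small slope. The orientation of the channel is then chosen against the law.

*The channel.* Take orthonormal vectors $a_1,\dots,a_m,u$. Put

$$N=\operatorname{span}\{a_1,\dots,a_m\},\qquad \bar a=a_{m+1}=-(a_1+\dots+a_m)/\sqrt m .$$

Let $h(0)=0$, and let $h'(s)$ equal $-1$ for $s\le1/4$, equal $4s-2$ on $[1/4,1/2]$, and vanish for $s\ge1/2$. For $0<\delta\le1/(4m)$ and $\varepsilon>0$, consider

$$\min_x\ \sqrt{1-\delta^2}\,\bar a^Tx+\delta h(u^Tx)\quad\text{subject to}\quad a_i^Tx\le0\ \ (i\le m),\quad\bar a^Tx\le\varepsilon, \tag{10}$$

with $x_0=0$. Feasible points satisfy

$$\|P_Nx\|\le\sum_{i\le m}|a_i^Tx|=\sqrt m\,\bar a^Tx . \tag{11}$$

Thus $q^*=-3\delta/8$, attained where $P_Nx=0$ and $u^Tx\ge1/2$. In the region $u^Tx<1/4$ the cost is affine, with unit gradient $c=\sqrt{1-\delta^2}\,\bar a-\delta u$. Feasible points of that region have $\Delta\ge\delta/8$.

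On $S$ we have $u^Tx\ge0$ and $\sqrt{1-\delta^2}\,\bar a^Tx\le3\delta/8$. By (11), $\|P_Nx\|\le1/2$. Together with $4\delta\le1$, this gives Assumption 1.

If a constraint $j\le m$ is inactive, consider the vector

$$\sum_{i\le m,\ i\ne j}a_i-(m-1+2\sqrt m)\,a_j .$$

Its norm is at most $4m$. Its inner product with $\nabla q$, and with every active gradient, is at least 1. Such a point is therefore not slow. If constraints $1,\dots,m$ are all active, the last one is inactive, $A$ has orthonormal columns, and $\lambda_i=\sqrt{(1-\delta^2)/m}$. Assumption 2 follows. So (10) belongs to $\mathcal P$ for every $\varepsilon$, and also when the last constraint is omitted.

For $m=1$ and a time-invariant law, omit the last constraint and put $\delta=\sin\theta=1/(4T)$. Since $1-\cos\theta<\delta^2$, Theorem 1 provides an orientation for which the solution slides with $u^T\dot x<\delta$. Then $u^Tx<1/4$ on $[0,T]$, so $\Delta(T)\ge1/(32T)$. This settles that case without soundness.

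*Reduction to the speed along the axis.* Define

$$W(t)=\Big\{\gamma_0d(c,t)+\sum_{i=1}^{m+1}\gamma_ir(a_i,t):\ 0\le\gamma_i\le1\Big\},\qquad V(t)=\max\{u^Tv:v\in W(t)\cap N^\perp\}.$$

Then $0\le V\le m+2$. Moreover, $V$ is upper semicontinuous in the vectors that define it, so it is a Borel function of time and orientation. We claim that

$$\int_0^TV(t)\,dt\le\frac18 \tag{12}$$

implies $\Delta(T)\ge\delta/8$ for all solutions, once $\varepsilon$ is small enough.

Otherwise there are widths $\varepsilon_j\to0$ and solutions that reach $u^Tx=1/4$ by time $T$. Hold each solution constant from its first arrival there. The resulting curves are feasible by soundness, and satisfy $\dot x_j\in W(t)$ almost everywhere. A subsequence converges uniformly to a curve $x$, with derivatives converging weakly in $L^2$. Since $W(t)$ is compact and convex, Mazur's lemma gives $\dot x\in W(t)$ almost everywhere. By (11), $P_Nx\equiv0$. Hence $1/4=u^Tx(T)\le\int_0^TV\,dt$, contradicting (12).

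*A bound in odd dimension.* Let $n'$ be the odd number among $m+1$ and $m+2$. In both cases of the theorem, $n'\le n$. Choose the vectors of (10) in $E=\operatorname{span}\{e_1,\dots,e_{n'}\}$. Fix $t$, let $G$ be the leading $n'\times n'$ block of the matrix $M$ of Theorem 3, and put $H=G^{-1}$. Both $G$ and $H$ are positive definite.

Since $n'$ is odd, $G$ has a real eigenvalue, which lies in $(0,\|G\|]$. Evaluating $y^THy$ at a corresponding eigenvector shows that the largest eigenvalue of $(H+H^T)/2$ is at least $1/\|G\|$. Let $\omega$ be a unit eigenvector for this largest eigenvalue, and let $\omega'$ be a leading unit right singular vector of $G$. Then

$$y^THy\ge(\omega^Ty)^2/\|G\|,\qquad\|Gy\|\ge\|G\|\,|\omega'^Ty|\qquad(y\in E). \tag{13}$$

Put $Z=E\cap N^\perp$. The map $P_ZH$ is positive definite on $Z$, so there is a unique unit vector $z\in Z$ for which $P_ZHz$ is a positive multiple of $u$. For even $m$, the space $Z$ is a line and $z=u$.

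Let $v\in W(t)\cap N^\perp$. By Theorem 3 and (4),

$$v=-M\xi,\qquad\xi\in\alpha c+N,\qquad0\le\alpha\le1/\|Mc\|\le1/\|Gc\| .$$

The vector $y=P_Ev=-G\xi$ lies in $Z$ and satisfies $P_ZHy=\alpha\delta u$. Thus $y=\sigma z$ with $\sigma\ge0$ and $\sigma z^THz\le\alpha\delta$. Since $u^Tv\le\sigma$, (13) gives

$$V(t)\le\frac{\delta}{(\omega^Tz)^2\,|\omega'^Tc|}. \tag{14}$$

*Time-invariant laws.* Here $\omega$ and $\omega'$ are fixed. In a plane of $E$ containing both, let $z$ bisect the smaller angle between the line of $\omega$ and the line perpendicular to $\omega'$. Let $\bar a$ be a unit vector perpendicular to $z$ in that plane. Then $|\omega^Tz|$ and $|\omega'^T\bar a|$ are at least $1/\sqrt2$.

Choose orthonormal $a_1,\dots,a_m\in E\cap z^\perp$ that produce this $\bar a$, and take $u$ along $P_ZHz$. Since $\delta\le1/4$, we have $|\omega'^Tc|\ge1/4$, and (14) gives $V\le8\delta$. With $\delta=1/(64mT)$, condition (12) holds. This proves the first claim.

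*Time-varying laws and even $m$.* Draw $a_1,\dots,a_m,u$ as a uniformly random orthonormal basis of $E$. For a fixed $t$, put

$$\tau=|\omega^Tu|,\qquad\rho=\|\omega'-(\omega'^Tu)u\| .$$

Given $u$, the vector $\bar a$ is uniform on the unit sphere of $E\cap u^\perp$. Hence $|\omega'^T\bar a|=\rho\zeta$, where $\zeta$ is independent of $u$ and is distributed as the absolute value of one coordinate of a uniform unit vector in $\mathbb R^m$. All constants below depend only on $m$.

The event $|\omega'^T\bar a|<4\delta$ has probability $O(\delta)$. Outside it, $|\omega'^Tc|\ge\rho\zeta/2$. Using (14), $V\le m+2$ and $\rho\zeta\le1$, we obtain

$$V\le(m+2)\min\Big(1,\frac{\delta}{\tau^2\rho\zeta}\Big)\le(m+2)\,(\rho\zeta)^{-2/3}\min\Big(1,\frac\delta{\tau^2}\Big)^{2/3}.$$

Since $m\ge2$, the mean of $\zeta^{-2/3}$ is finite and $\tau$ has a bounded density.

The event $\rho\le s$ puts $u$ within distance $\sqrt2\,s$ of $\pm\omega'$, so it has probability $O(s)$. The same bound holds conditionally on $\omega^Tu$ when $\tau\le1/2$. Indeed, $u$ is then uniform on a sphere of dimension $m-1\ge1$ and radius at least $\sqrt3/2$. So $\rho^{-2/3}$ has a bounded mean, both unconditionally and under this conditioning. Treating $\tau>1/2$ and $\tau\le1/2$ separately gives

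$$\mathbb E\,V(t)=O\Big(\delta+\delta^{2/3}+\int_0^{1/2}\min(1,\delta/\tau^2)^{2/3}\,d\tau\Big).$$

The integral is at most $4\sqrt\delta$. Thus $\mathbb E\,V(t)\le C_1\sqrt\delta$ for every $t$, and we may take $C_1\ge m$. Put $\delta=(8C_1T)^{-2}$. By Fubini's theorem, some orientation satisfies (12). For that orientation and a small enough width, $\Delta(T)\ge1/(512\,C_1^2T^2)$. ∎

Theorems 2 and 4 together give the table in Section 1. As usual for worst-case bounds, the hard problem depends on the law and on the horizon $T$.

## 4 Discretization

In [6] the law is implemented by Euler's method with a fixed sampling time $T_s$. Theorem 1 carries over to this implementation.

Consider a time-invariant law on (5) with $X>0$. A cost step raises $a^Tx$ by $T_s\alpha X$, and a constraint step lowers it by $T_s\beta$. Hence $|a^Tx_k|\le T_s$ for all $k$, and the fraction of cost steps tends to $\beta/(\beta+\alpha X)$. The mean decrease of the cost per sample thus tends to $T_s$ times (6). For $n\ge3$, no time-invariant law can therefore guarantee more than $T_s(1-\cos\theta)$ per sample, and (2) attains this value.

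Theorem 2 concerns ideal sliding. Its schedule switches faster and faster, and no iteration bound on $\mathcal P$ is claimed for it. On (5), however, the gain persists at any fixed sampling time, as the next section shows.

## 5 A sampled example

Let $n=3$ and $\eta=(\sin\theta)/4$. Apply Euler's method to (7) with the six matrices

$$M=\tfrac12(\eta I+J_{ij}),\qquad J_{ij}=e_ie_j^T-e_je_i^T,\quad i\ne j .$$

Hold each matrix for 300 samples and repeat periodically. This schedule uses the angle $\theta$ but not the orientation of the problem.

**Theorem 5** *For every $T_s>0$ and every problem (5) in $\mathbb R^3$ with this angle $\theta$, the mean decrease of the cost over each period is at least $T_s(\sin\theta)/96$ per sample.*

**Proof** Measure the cost and the constraint value in units of $T_s\eta/2$. For the current matrix put $\sigma=-a^TJ_{ij}c/\eta$, so that $|\sigma|\le4$. Let $X=\cos\theta+\sigma$ and $Y=\cos\theta-\sigma$. A cost step changes $(q,g)$ by $(-1,X)$, and a constraint step changes it by $(Y,-1)$. In particular, $g\le5$ at all samples.

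Suppose that $n_0$ cost steps and $n_1$ constraint steps are taken while one matrix is held. The cost decreases by $n_0-n_1Y$. Since $g>0$ just before the last constraint step, if there is one, we have $n_1\le6+n_0\max(X,0)$. Because $XY\le1$ and $Y\le5$, the decrease is at least $-30$.

Lagrange's identity gives $\sum_{i<j}(a^TJ_{ij}c)^2=\sin^2\theta$. One of the six matrices therefore has $\sigma\ge4/\sqrt3>2$, and so $Y<-1$. While that matrix is held, every step of either kind lowers the cost by at least 1. The decrease over the 1800 samples of a period is thus at least $300-5\cdot30=150$ units, which is the stated bound. ∎

The ratio of this guarantee to the best time-invariant one grows like $1/(48\theta)$ as $\theta\to0$.

## 6 Conclusion

On smooth nondegenerate convex problems, the rate $1/t$ of hybrid steepest descent is optimal among sound time-invariant hybrid descent laws, provided $m$ is even or $n\ge m+2$. A prescribed time-varying matrix improves this rate without a larger gain, a projection or a memory of past gradients. It gives exponential convergence when the number of active constraints is odd. When that number is even it gives $1/t^2$, and no sound law can guarantee a better order.

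The exponential rate is not claimed to be optimal, and the dependence of the constants on the dimension has not been optimized. Rates without Assumption 2 remain open. So do lower bounds for laws whose directions on affine functions depend on the position or on function values.

## References

[1] D.P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM Journal on Control and Optimization*, 20(2):221–246, 1982.

[2] H. Du, Q. Feng, C. Tu, X. Wang, and L. Zhu. Non-reversible Langevin algorithms for constrained sampling. arXiv preprint, 2025.

[3] C.-A. Faure. An elementary proof of the fundamental theorem of projective geometry. *Geometriae Dedicata*, 90:145–151, 2002.

[4] A.F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[5] F. Futami, T. Iwata, N. Ueda, and I. Yamane. Skew-symmetrically perturbed gradient flow for convex optimization. In *Asian Conference on Machine Learning*, PMLR 157, 2021.

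[6] M. Gerard, B. De Schutter, and M. Verhaegen. A hybrid steepest descent method for constrained convex optimization. *Automatica*, 45(2):525–531, 2009.

[7] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. *Annals of Applied Probability*, 3(3):897–913, 1993.

[8] S.K. Korovin and V.I. Utkin. Using sliding modes in static optimization and nonlinear programming. *Automatica*, 10(5):525–532, 1974.

[9] M. Muehlebach and M.I. Jordan. Accelerated first-order optimization under nonlinear constraints. arXiv:2302.00316, 2023.

[10] B.T. Polyak. A general method of solving extremum problems. *Soviet Mathematics Doklady*, 8:593–597, 1967.

[11] W. Su, S. Boyd, and E.J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.

[12] A. Upadhyay, S.B. Moon, and A. Hashemi. Optimization via first-order switching methods: skew-symmetric dynamics and optimistic discretization. arXiv:2505.09146, 2025.
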